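# Troubleshooting with two faults per action: NP-hardness and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vomlelová and Vomlel [16] proved that troubleshooting with dependent actions is NP-complete, using actions that solve three faults each. They conjectured that two faults per action suffice. We prove this conjecture and determine when the optimum can be approximated arbitrarily well under the single fault assumption. Our models have fixed costs and no questions.

With two faults per action and perfect actions, the task is strongly NP-complete, even if all costs are equal or, alternatively, all faults are equally probable. If the actions instead succeed with a fixed rational probability $0<p<1$, there is no polynomial-time approximation scheme unless P = NP, even if both the costs and the fault probabilities are equal. Both results hold for a single fault and for independent faults. For a single fault and perfect actions solving at most two faults, we give a $(1+\varepsilon)$-approximation that runs in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial.

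## 1 Introduction

A device has failed because of an unknown *fault* from a set $\mathcal F$. We try repair *actions* one after another, paying for each, until the device works or we give up. Actions are *dependent* when they address common faults. This paper concerns models in which no action addresses more than two faults, so that the faults and actions are the vertices and edges of a graph.

### 1.1 Four-fault example

Consider faults $F_1,\dots,F_4$ and actions $A_1,A_2,A_3$ of cost 1, where $A_i$ always solves $F_i$ and $F_{i+1}$. The sequence $A_1,A_3$ is a maximum matching. The sequence $A_2,A_1,A_3$ always takes an action that is most likely to succeed. Table 1 shows that neither rule is optimal in general.

| Fault probabilities | $A_1,A_3$ | $A_2,A_1,A_3$ |
|---|---|---|
| 0.2, 0.3, 0.3, 0.2 | 1.5 | 1.6 |
| 0.1, 0.4, 0.4, 0.1 | 1.5 | 1.3 |

Table 1: Expected costs of two sequences

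### 1.2 Task specification

We use the model of [16] without questions. There are $n$ faults. Except in Section 2.4, exactly one is present (the *single fault assumption*), and it is $v$ with probability $w_v>0$.

An action $A$ has cost $c_A>0$ and solves $v$ with *success probability* $p(A=yes\mid v)$. It *addresses* $v$ if this probability is positive. It is *perfect* if all its success probabilities are 0 or 1. Outcomes are independent given the fault, and each action is used at most once. Giving up incurs a penalty $c_{CS}>0$. All input numbers are rational.

**Definition 1** For a possibly empty sequence $\mathbf s=A_1,\dots,A_r$, let
$$R_t=\sum_{v\in\mathcal F}w_v\prod_{i\le t}\bigl(1-p(A_i=yes\mid v)\bigr).$$
The *expected cost of repair* is
$$ECR(\mathbf s)=\sum_{t=1}^r c_{A_t}R_{t-1}+c_{CS}R_r .$$
Its minimum is denoted by $ECR^\star$. The *decision problem* asks whether $ECR^\star\le K$ for a given $K$.

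A *polynomial-time approximation scheme* (PTAS) finds, for each fixed $\varepsilon>0$, a sequence of cost at most $(1+\varepsilon)ECR^\star$ in polynomial time.

### 1.3 Known setups and new results

If actions and faults correspond one-to-one, sorting by probability over cost is optimal [8]. This basic case remains polynomial when one may give up early [10].

Theorems 1 and 2 of [16] prove NP-completeness with three faults per action, for a single fault and for independent faults. Theorem 3 of [16] solves the case of two faults per action by matching, provided that the actions are perfect, the costs are equal, the faults are equally probable, and one never gives up. Section 2.5 of [16] conjectures that the general two-fault case is NP-hard.

With perfect actions and a prohibitive penalty, troubleshooting is weighted *min-sum set cover*. The greedy algorithm approximates that problem within a factor of 4 [3, 6, 11], and every smaller constant factor is NP-hard to achieve [6]. Lín [9] used the connection to covering problems to prove hardness of approximation for troubleshooting. The lower bound of 4 uses actions that address many faults. *Min-sum vertex cover* [2, 6] is the transposed restriction to ours: it limits the number of actions per fault to two. We know of no published proof of the conjecture and no earlier approximation scheme for two faults per action.

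Table 2 summarizes our results. Dropping any one of the three conditions on actions, costs and probabilities in Theorem 3 of [16] makes the task NP-hard. Only imperfect actions rule out a PTAS.

| Actions | Costs | Fault probabilities | Complexity |
|---|---|---|---|
| perfect | equal | equal | polynomial without giving up [16] |
| perfect | equal | arbitrary | strongly NP-complete (Theorem 1) |
| perfect | arbitrary | equal | strongly NP-complete (Theorem 1) |
| perfect | arbitrary | arbitrary | has a PTAS (Theorem 4) |
| fixed success probability $0<p<1$ | equal | equal | no PTAS unless P = NP (Theorem 2) |

Table 2: At most two faults per action, under the single fault assumption

## 2 Complexity with two faults per action

For perfect actions we start from the following problem.

> **Maximum cut in cubic graphs:** Given a 3-regular graph $G$ and an integer $\kappa$, decide whether the vertices can be divided into two classes with at least $\kappa$ edges between them. This problem is NP-complete [17].

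### 2.1 Reduction

Number the edges of $G$ by $e=0,\dots,M-1$. Put $\mu=6M$, $T=\mu(\mu+1)$ and $H=4MT$.

- For each vertex of $G$, create a cycle of 18 faults. It consists of three segments, one for each incident edge. The six faults in the segment for edge $e$ have, in order, the *weights*
$$H,\quad H+5e,\quad H+1,\quad H+5e+2,\quad H-1,\quad H+5e+4 .$$
There are $2\mu$ faults in total.
- For each two consecutive faults of a cycle, create a perfect action solving both. Its *label* is the sum of their weights. The six actions that join the faults of a segment to their successors have labels $2H+5e+x$, with *offsets* $x=0,1,3,1,3,4$.
- In *model I*, all actions cost 1 and the fault probabilities are proportional to the weights.
- In *model II*, all faults are equally probable and each action costs its label.
- In both models, $c_{CS}=2H(T+1)$.

Let $Z(\mathbf s)$ be $ECR(\mathbf s)$ multiplied by the total weight in model I, and by $\mu$ in model II.

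### 2.2 Perfect actions

Two lemmas relate the optimal value of $Z$ to the maximum cut.

**Lemma 1** *In both models, the first $\mu$ actions of an optimal sequence form a perfect matching of the faults. The best ordering of a perfect matching with labels $\ell_1,\dots,\ell_\mu$ has*
$$Z=\sum_{1\le s\le t\le\mu}\min(\ell_s,\ell_t). \tag{1}$$

*Proof.* A matching performed in the order $1,\dots,\mu$ has $Z=\sum_t t\,\ell_t$ in model I and $Z=\sum_t(\mu-t+1)\ell_t$ in model II. Each sum is minimized by giving the larger labels the smaller coefficients. This yields (1). All labels are below $2H+5M$, so this value is at most $(H+5M/2)T$.

A sequence that leaves a fault unsolved has $Z\ge c_{CS}/2=H(T+1)$.

Now let a sequence solve every fault, and add up the positions at which the $2\mu$ faults are first solved. Each action solves at most two new faults. The sum is therefore at least $T$, with equality only if the first $\mu$ actions form a perfect matching. Otherwise it is at least $T+1$. Since weights are at least $H-1$ and labels are at least $2H$, we then have $Z\ge(H-1)(T+1)$ in both models. Finally,
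$$(H-1)(T+1)-(H+5M/2)T=\tfrac32MT-T-1>0 .$$
□

Each cycle has exactly two perfect matchings. One uses the offsets $0,3,3$ in every segment, and the other uses $1,1,4$. Perfect matchings of all the faults thus correspond to divisions of the vertices of $G$ into two classes.

**Lemma 2** *There is an integer $Z_0$, computable from $M$ and polynomially bounded, such that (1) equals $Z_0-2k$ whenever the corresponding division cuts $k$ edges.*

*Proof.* Group the labels of the matching by the edge $e$ they come from. Each group has six labels, three from each end of $e$. They lie in $[2H+5e,\,2H+5e+4]$, and their offsets always sum to 12.

For two labels in different groups, the minimum belongs to the group with smaller $e$. Such pairs contribute
$$\sum_e 6(M-1-e)\bigl(6(2H+5e)+12\bigr)$$
to (1), whatever the division.

The 21 pairs $s\le t$ within group $e$ contribute $21(2H+5e)+\sum_{t=1}^6 t\,x_t$, where $x_1\ge\dots\ge x_6$ are the offsets. The last sum takes the following values.

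| Ends of $e$ | Offsets | $\sum_t t\,x_t$ |
|---|---|---|
| both in the first class | 3, 3, 3, 3, 0, 0 | 30 |
| both in the second class | 4, 4, 1, 1, 1, 1 | 30 |
| in different classes | 4, 3, 3, 1, 1, 0 | 28 |

Each cut edge therefore saves exactly 2. □

**Theorem 1** *Under the single fault assumption, the decision problem is strongly NP-complete even if all actions are perfect, each action solves exactly two faults, and each fault is solved by exactly two actions. One may require in addition either that all actions cost 1 or that all faults are equally probable.*

*Proof.* A sequence can be evaluated in polynomial time, so the problem is in NP. By Lemmas 1 and 2, in either model, $G$ has a cut with at least $\kappa$ edges if and only if some sequence has $Z\le Z_0-2\kappa$. All numerators and denominators in the construction are polynomially bounded in $M$. □

This proves the conjecture of [16].

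### 2.3 Imperfect actions

Given an assignment of three colours to the edges of a graph, call a vertex *consistent* if its incident edges have distinct colours. We use a theorem of Petrank [12].

> **Gap version of 3-edge-colouring:** There is a constant $0<\gamma<1$ for which it is NP-hard to distinguish 3-edge-colourable graphs from graphs in which every assignment of three colours leaves at least a $\gamma$ fraction of the vertices inconsistent.

We may assume that the graph is cubic. A vertex of degree above 3 excludes the first case at once. Otherwise, take two copies of the graph and join every vertex of degree below 3 to its twin. This preserves the first case, because twins miss the same colours when both copies are coloured alike. It preserves the second case in each copy. Three repetitions give a cubic graph.

The following reduction resembles the use of edge colouring for sum colouring problems [3]. Fix a rational $p\in(0,1)$ and put $q=1-p$. Let $G$ be cubic, with $n$ vertices and $M=3n/2$ edges.

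- Each vertex is a fault of probability $1/n$.
- Each edge is an action of cost 1. Its success probability is $p$ for each of its ends and 0 for other faults.
- The penalty is $c_{CS}=\lceil n/(2pq^2)\rceil$.

Let $f$ be the piecewise linear function on $[0,3]$ that interpolates $q^d$ at $d=0,1,2,3$. It is convex. Define
$$E_0=\sum_{t=0}^{M-1}f(2t/n)+c_{CS}\,q^3,\qquad \alpha=\gamma qp^2/4 .$$

**Lemma 3** *In the first case of the gap problem, $ECR^\star=E_0$. In the second case, $ECR^\star\ge E_0+\alpha^2n/8$.*

*Proof.* Append an unused edge to a sequence of length $r$. Each of its ends has been addressed at most twice, so $R_r-R_{r+1}\ge2pq^2/n$. The cost changes by $R_r-c_{CS}(R_r-R_{r+1})\le0$. It is therefore enough to consider orderings of all the edges.

Let $d_t(v)$ be the degree of $v$ among the first $t$ edges. Its average over $v$ is $2t/n$, and $R_t=\frac1n\sum_v f(d_t(v))$. By convexity, $D_t=R_t-f(2t/n)$ is nonnegative. Moreover,
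$$ECR=E_0+\sum_{t=0}^{M-1}D_t .$$

In the first case, perform the three colour classes one after another. Each is a perfect matching, so at every time all degrees lie in one linear piece of $f$. Thus every $D_t$ is zero.

In the second case, take any ordering and colour its three consecutive thirds with three colours. A vertex with $d_{n/2}(v)=1$ and $d_n(v)=2$ is consistent. Hence, for some $j\in\{1,2\}$, at least $\gamma n/2$ vertices have $d_{jn/2}(v)\ne j$.

The slopes of $f$ on the two sides of $j$ differ by $q^{j-1}p^2\ge qp^2$. Consider the line through $(j,f(j))$ whose slope is their mean. It lies at least $qp^2/2$ below $f$ at every other integer of $[0,3]$. Averaging over the vertices gives $D_{jn/2}\ge\alpha$.

In one step, each of $R_t$ and $f(2t/n)$ decreases by an amount in $[0,2/n]$, so $|D_{t+1}-D_t|\le2/n$. It follows that $D_{jn/2-i}\ge\alpha/2$ for all integers $0\le i\le\alpha n/4$. These terms sum to at least $\alpha^2n/8$. □

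**Theorem 2** *For every rational $p\in(0,1)$ there is $\varepsilon_p>0$ such that approximating $ECR^\star$ within $1+\varepsilon_p$ is NP-hard under the single fault assumption. This holds even if all faults are equally probable, all actions cost 1, and each action addresses exactly two faults, both with success probability $p$.*

*Proof.* For fixed $p$ we have $E_0=O(n)$. The gap in Lemma 3 is thus at least a constant fraction of $E_0$. □

### 2.4 Independent faults

Now let faults occur independently, conditioned on at least one being present. An action removes each present fault independently with its success probability. The device works once no fault remains. As in [16], the expected cost in this model is denoted by $ECR_M$.

**Theorem 3** *Theorems 1 and 2 also hold for independent faults, with the same restrictions on the instances.*

*Proof.* The probability of reaching a given step is computable in polynomial time by independence. This gives membership in NP.

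Take a single fault instance and $0<\lambda\le1$. Let $v$ occur with probability $\lambda w_v/(1+\lambda w_v)$, so that equal probabilities remain equal. Conditioned on exactly one fault, this is the original instance. Conditioned on at least one fault, the probability of two or more is
$$\frac{\prod_v(1+\lambda w_v)-1-\lambda}{\prod_v(1+\lambda w_v)-1}\le\frac{e^\lambda-1-\lambda}{\lambda}\le\lambda .$$
Every session costs between 0 and $\Gamma=c_{CS}+\sum_Ac_A$. Therefore $|ECR_M(\mathbf s)-ECR(\mathbf s)|\le\lambda\Gamma$ for every sequence.

In both reductions, $\Gamma$ is polynomially bounded, and the optima of positive and negative instances are separated by at least an inverse polynomial. Choose an inverse polynomial $\lambda$ for which $\lambda\Gamma$ is at most a quarter of this gap. Half of the gap survives, and all numbers remain polynomially bounded. □

## 3 Approximation scheme for perfect actions

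In this section there is a single fault, and every action is perfect and solves at most two faults. Costs, fault probabilities and the penalty $C=c_{CS}$ are arbitrary. We assume that $1/\varepsilon$ is an integer and is at least 10.

We express the cost as a convex quadratic function of a matching. We then divide the faults into blocks that interact only weakly. In each block we enumerate the choices for a bounded number of faults and treat the rest by local search.

Several ingredients come from other problems. The ordering rule is Smith's [15], and convex quadratic forms of this kind were used in scheduling by Skutella [13]. The blocks combine the ratio partitioning of Skutella and Woeginger [14] with the shifting technique [7]. Cutting alternating paths into short pieces is familiar from the rounding of matchings [1, 4].

### 3.1 Correspondence to a quadratic problem

Fix a parameter $\rho>0$. A *job* $j$ has a set $S_j$ of one or two faults, a cost $c_j$, a weight $g_j=\sum_{v\in S_j}w_v$, a *ratio* $r_j=g_j/c_j$, and a number $d_j$. There are two kinds.

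- For every nonempty set of faults that some action solves together, there is one *repair job*. Its cost is the least cost of an action solving all these faults, and $d_j=c_jg_j$.
- For every fault $v$ there is a *service job* with $S_j=\{v\}$, $c_j=w_v/\rho$ and $d_j=0$.

A job with two faults is called a *pair*. A *plan for* $U\subseteq\mathcal F$ is a set of jobs whose fault sets partition $U$. If $U$ is not mentioned, it is $\mathcal F$.

Let $\varphi_j\in L^2(0,\infty)$ equal $c_j$ on $(0,r_j]$ and zero elsewhere. Then
$$\langle\varphi_i,\varphi_j\rangle=\min(c_ig_j,c_jg_i)=c_ic_j\min(r_i,r_j)=\frac{g_ig_j}{\max(r_i,r_j)} . \tag{2}$$
For a set $X$ of jobs put $\varphi(X)=\sum_{j\in X}\varphi_j$ and $c(X)=\sum_{j\in X}c_j$. We write $\|X\|$ for $\|\varphi(X)\|$ and $\langle X,Y\rangle$ for $\langle\varphi(X),\varphi(Y)\rangle$. Define
$$\Phi(X)=\|X\|^2+\sum_{j\in X}d_j ,$$
and let $\Phi^\star$ be its minimum over all plans.

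If $X$ consists of repair jobs, numbered in any order, then (2) gives
$$2\sum_j g_j\sum_{i\le j}c_i\ \ge\ \Phi(X), \tag{3}$$
with equality when the ratios are nonincreasing.

**Lemma 4**

*(a) From any $\rho$ and any plan $X$ one can compute in polynomial time a sequence $\mathbf s$ with $2\,ECR(\mathbf s)\le\Phi(X)+\rho C^2$.*

*(b) In time polynomial in the input size and $1/\varepsilon$, one can list values of $\rho$ of which at least one satisfies $\Phi^\star+\rho C^2\le(2+\varepsilon)ECR^\star$.*

*Proof.* (a) Let $X_1$ consist of the jobs of $X$ with ratio above $\rho$. All of them are repair jobs. Let $X_2=X\setminus X_1$, and let $W$ be its total weight. Perform the actions of $X_1$ in order of nonincreasing ratio, omitting repetitions, and then give up. By the equality case of (3),
$$2\,ECR(\mathbf s)\le\Phi(X_1)+2Wc(X_1)+2WC .$$
By (2), $\langle X_1,X_2\rangle=Wc(X_1)$ and $\|X_2\|^2\ge W^2/\rho$. The claim follows from $2WC\le W^2/\rho+\rho C^2$.

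(b) Take an optimal sequence. For each action that solves a new fault, put the repair job of its newly solved faults into $X_1$. Let $X_2$ consist of the service jobs of the unsolved faults, and let $W$ be their total weight. By (3),
$$2\,ECR^\star\ge\Phi(X_1)+2Wc(X_1)+2WC .$$
Since $\langle X_1,X_2\rangle\le Wc(X_1)$ and $\Phi(X_2)=W^2/\rho$, we obtain
$$\Phi^\star+\rho C^2\le2\,ECR^\star+(\rho C-W)^2/\rho . \tag{4}$$

Let $L$ be the minimum of $C$ and all action costs, so that $L\le ECR^\star$. List $\rho=y/C$ for $y=1,(1+\varepsilon)^{-1},(1+\varepsilon)^{-2},\dots$, ending with the first $y\le\varepsilon L/C$.

Consider the smallest listed $y\ge W$. The last term of (4) is $C(y-W)^2/y\le C(y-W)$. If $y$ ends the list, this is at most $\varepsilon L$. Otherwise $y<(1+\varepsilon)W$, and it is at most $\varepsilon CW$. In both cases it is at most $\varepsilon\,ECR^\star$. □

It remains to approximate $\Phi^\star$ for a fixed $\rho$. We use the constants
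$$\eta=\varepsilon^2,\qquad\beta=\eta^{-2}=\varepsilon^{-4},\qquad h=\varepsilon^{-5},\qquad\delta=\varepsilon^{12}.$$

### 3.2 Balanced plans

For each fault $v$ choose a cheapest job $b_v$ with fault set $\{v\}$, and let $m_v$ be its cost. Every job containing $v$ costs at least $m_v$. Put $B_U=\{b_v:v\in U\}$ and $B=B_{\mathcal F}$.

To *split* a pair $j$ on $\{u,v\}$ is to replace it by $b_u$ and $b_v$. Splitting does not increase the sum of the $d$-values, because
$$d_{b_u}+d_{b_v}\le m_uw_u+m_vw_v\le c_jg_j=d_j .$$

Say that $Y$ *dominates* $X$ if some injection sends each job of $X$ to a job of $Y$ whose cost and weight are at least as large. By (2), this implies $\|X\|\le\|Y\|$. If moreover all the costs, or all the weights, are at most $\eta$ times those of their images, then $\|X\|\le\sqrt\eta\,\|Y\|$.

Let $X$ be a plan for $U$, and let $J$ be a set of jobs on faults outside $U$. Choosing one fault from each job of $X$ divides $J\cup B_U$ into two sets, each dominated by $J\cup X$. Hence
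$$\|J\cup B_U\|\le2\|J\cup X\|,\qquad\text{and in particular}\qquad\|B\|^2\le4\Phi^\star . \tag{5}$$

**Definition 2** A job $j$ is *balanced* if $m_v\ge\eta c_j$ and $w_v\ge\eta g_j$ for every $v\in S_j$. A plan is balanced if all its jobs are.

Every $b_v$ is balanced. Let $X$ and $X'$ be balanced plans for $U$ and $U'$. Comparing each job with $b_v$ for one of its faults $v$ gives
$$\sum_{j\in X}\|\varphi_j\|^2\le\beta\sum_{v\in U}m_vw_v,\qquad\langle X,X'\rangle\le\beta\langle B_U,B_{U'}\rangle . \tag{6}$$

**Lemma 5** *Some balanced plan has value at most $(1+2\varepsilon)^2\Phi^\star$.*

*Proof.* Let $X$ be optimal. Suppose it has an unbalanced job $j$ on a single fault $v$. Then $m_v<\eta c_j<c_j/2$. Replacing $j$ by $b_v$ increases no inner product with another job. It changes the job's own contribution $\|\varphi_j\|^2+d_j$ from at least $c_jw_v$ to at most $2m_vw_v$. This contradicts optimality.

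Now split every unbalanced pair $j$. One of its faults $v$ satisfies $m_v<\eta c_j$ or $w_v<\eta g_j$. Choose one such fault, and put $b_v$ into a set $Z_1$ if the first inequality holds and into $Z_2$ otherwise. Both sets have norm at most $\sqrt\eta\,\|X\|=\varepsilon\|X\|$. The other jobs of the new plan are dominated by $X$. Thus the new plan has norm at most $(1+2\varepsilon)\|X\|$, and the sum of its $d$-values has not increased. □

### 3.3 Decomposition into blocks

The *level* of $v$ is $\lfloor\log_\beta(w_v/m_v)\rfloor$. Let $V_l$ be the set of faults at level $l$. For both faults of a balanced pair $j$, the number $w_v/m_v$ lies in $[\eta r_j,r_j/\eta]$. Their levels therefore differ by at most one.

Put $N_l=\|B_{V_l}\|$, and let $m(V_l)$ and $w(V_l)$ be the sums of $m_v$ and $w_v$ over $V_l$. All inner products in (2) are nonnegative, so $\sum_lN_l^2\le\|B\|^2$. Formula (2) also gives
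$$N_l^2\ge\beta^l\,m(V_l)^2\qquad\text{and}\qquad N_l^2\ge w(V_l)^2/\beta^{l+1}.$$
Consequently, for every integer $t\ge0$,
$$m(V_{l+t})\,w(V_l)\le\eta^{t-1}N_{l+t}N_l . \tag{7}$$

For a *shift* $a\in\{0,\dots,h-1\}$, the *blocks* are the nonempty sets $V_{a+ih}\cup\dots\cup V_{a+ih+h-1}$ with $i\in\mathbb Z$.

**Lemma 6** *For some shift, both of the following hold.*

*(a) There is a balanced plan $X'$, each of whose jobs lies within one block, with $\Phi(X')\le(1+\varepsilon)^2(1+2\varepsilon)^2\Phi^\star$.*

*(b) The sum of $\langle B_U,B_{U'}\rangle$ over ordered pairs of distinct blocks is at most $6\|B\|^2/h$.*

*Proof.* Let $X$ be the plan from Lemma 5. Let $X_a$ consist of its pairs whose faults lie in different blocks under shift $a$. Each pair belongs to at most one $X_a$, so $\sum_a\|X_a\|^2\le\|X\|^2$. More than half of the shifts therefore satisfy
$$\|X_a\|^2\le2\|X\|^2/h\le\varepsilon^2\|X\|^2 .$$
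For such a shift, split all pairs in $X_a$. The result is the union of a set dominated by $X$ and a set dominated by $X_a$. Its norm is at most $(1+\varepsilon)\|X\|$, which proves (a) for these shifts.

Levels $l$ and $l+t$ are separated by at most $t$ shifts. By (2), $\langle B_{V_{l+t}},B_{V_l}\rangle\le m(V_{l+t})w(V_l)$. By (7) and the Cauchy–Schwarz inequality, the sum in (b), added over all shifts, is at most
$$2\sum_{t\ge1}t\,\eta^{t-1}\sum_lN_{l+t}N_l\le\frac{2\|B\|^2}{(1-\eta)^2}\le3\|B\|^2 .$$
Thus (b) also holds for more than half of the shifts, and some shift satisfies both statements. □

### 3.4 Local search

**Lemma 7** *Let $U\subseteq\mathcal F$, let $J$ be a set of jobs on faults outside $U$, and put $D=\sum_{v\in U}m_vw_v$. In time polynomial in the input size and $1/\varepsilon$, one can find a balanced plan $X$ for $U$ such that every balanced plan $X^\circ$ for $U$ satisfies*
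$$(1-3\varepsilon)\,\Phi(J\cup X)\le\Phi(J\cup X^\circ)+16\beta D/\varepsilon .$$

*Proof.* The case $U=\emptyset$ is trivial. Write $\Psi(X)=\Phi(J\cup X)$ and $k=1/\varepsilon$. Start with $X=B_U$ and repeat the following three steps.

*Step 1: find a plan of least price.* Give each job the price $\pi_j=2\langle\varphi_j,\varphi(J\cup X)\rangle+d_j$, and let $\pi(Y)$ be the total price of $Y$. Expanding the square shows that every plan $Y$ for $U$ satisfies
$$\Psi(Y)-\Psi(X)=\pi(Y)-\pi(X)+\|\varphi(Y)-\varphi(X)\|^2 . \tag{8}$$
Compute a balanced plan $Y$ for $U$ of least price. To do so, give each fault its balanced single-fault job of least price, and find a maximum weight matching [5] of balanced pairs, weighting each pair by the price it saves. The choice of $Y$ and (8) imply
$$\pi(Y)-\pi(X)\le\Psi(X^\circ)-\Psi(X),\qquad\pi(Y)\le\pi(X)\le2\Psi(X). \tag{9}$$

*Step 2: cut the difference into short pieces.* The pairs of $X$ and $Y$ form a multigraph on $U$, with a common pair counted twice. Its components are alternating paths and cycles. In each component, number the pairs of $Y$ consecutively and divide them into $k$ classes by their number modulo $k$. Split all pairs in a class of least total price, which may be empty.

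Each of the two jobs replacing a pair has at most the price of that pair. The resulting balanced plan $Y'$ thus satisfies
$$\pi(Y')\le(1+\varepsilon)\pi(Y). \tag{10}$$

Let $U_1,\dots,U_s$ be the components formed by the pairs of $X$ and $Y'$, including isolated faults. Each has at most $2(k-1)$ pairs of $Y'$. The factor 2 accounts for the place where the numbering of a cycle wraps around. At most two faults of a component lie in no such pair, so $|U_i|\le4k$.

*Step 3: exchange one piece.* Let $X^i$ be the balanced plan that agrees with $Y'$ on $U_i$ and with $X$ elsewhere. If some $X^i$ has $\Psi(X^i)<(1-\varepsilon/n)\Psi(X)$, replace $X$ by it. Otherwise stop.

We now bound the value of the final plan. The vector $\varphi(X^i)-\varphi(X)$ is a signed sum of at most $8k$ vectors $\varphi_j$, taken from two balanced plans for $U_i$. By the Cauchy–Schwarz inequality and (6), its squared norm is at most $16k\beta\sum_{v\in U_i}m_vw_v$. Add (8) over the plans $X^i$ and apply (9) and (10):
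$$\begin{aligned}\sum_i\bigl(\Psi(X^i)-\Psi(X)\bigr)&\le\pi(Y')-\pi(X)+16\beta D/\varepsilon\\&\le\Psi(X^\circ)-(1-2\varepsilon)\Psi(X)+16\beta D/\varepsilon .\end{aligned}$$
When the search stops, the left side is at least $-\varepsilon\Psi(X)$, because $s\le n$. This gives the stated inequality.

Finally, $d_j\le\|\varphi_j\|^2$ for every job, so $\Psi(B_U)\le2\|J\cup B_U\|^2$. By (5), this is at most 8 times the minimum of $\Psi$. The search therefore makes $O(n/\varepsilon)$ exchanges. □

### 3.5 The algorithm

Call $v\in V_l$ *large* if $m_v>\delta\,m(V_l)$, and *small* otherwise. A level has fewer than $1/\delta$ large faults, so a block has at most $h/\delta=\varepsilon^{-17}$ of them.

For every $\rho$ listed in Lemma 4(b) and every shift, do the following.

1. In each block $U$, enumerate all sets $J$ of disjoint balanced jobs that contain only large faults of $U$.
2. Complete each $J$ to a plan for $U$ by applying Lemma 7 to the faults of $U$ not covered by $J$. Keep a completed plan $Y_U$ of least value $\Phi$.
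3. Convert $Y=\bigcup_UY_U$ into a sequence by Lemma 4(a).

Return the best sequence found.

**Theorem 4** *Assume a single fault and perfect actions that each solve at most two faults. For arbitrary costs, fault probabilities and penalty, a sequence with $ECR\le(1+\varepsilon)ECR^\star$ can be found deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input size.*

*Proof.* In a set $J$, each large fault is uncovered, has one of its at most two single-fault jobs, or is paired with another large fault. A block therefore has at most $(\varepsilon^{-17}+2)^{\varepsilon^{-17}}$ such sets. This gives the running time.

Fix a value of $\rho$ satisfying Lemma 4(b), and a shift and plan $X'$ as in Lemma 6. Consider a block $U$, and let $X'_U$ be the part of $X'$ in it. One of the enumerated sets $J$ consists of exactly those jobs of $X'_U$ that contain only large faults. We bound the quantity $D$ of Lemma 7 for this $J$.

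By (7) with $t=0$,
$$\sum_{v\in U\text{ small}}m_vw_v\le\delta\sum_{V_l\subseteq U}m(V_l)w(V_l)\le\frac\delta\eta\|B_U\|^2 .$$
A large fault $v$ not covered by $J$ is paired in $X'_U$ with a small fault $u$, and different large faults have different partners. Since the pair is balanced, $m_vw_v\le\beta m_uw_u$. Hence
$$D\le\frac{2\beta\delta}\eta\|B_U\|^2,\qquad\frac{16\beta D}\varepsilon\le32\varepsilon\|B_U\|^2 .$$
Lemma 7 with $X^\circ=X'_U\setminus J$ now gives
$$(1-3\varepsilon)\Phi(Y_U)\le\Phi(X'_U)+32\varepsilon\|B_U\|^2 .$$

Inner products of jobs are nonnegative, so $\sum_U\Phi(X'_U)\le\Phi(X')$ and $\sum_U\|B_U\|^2\le\|B\|^2$. By (6) and Lemma 6(b), the inner products between different plans $Y_U$ sum to at most $6\beta\|B\|^2/h=6\varepsilon\|B\|^2$. Using (5) and Lemma 6(a), we conclude that
$$\Phi(Y)\le\frac{\Phi(X')+32\varepsilon\|B\|^2}{1-3\varepsilon}+6\varepsilon\|B\|^2\le(1+O(\varepsilon))\Phi^\star .$$
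By Lemma 4, the resulting sequence costs at most $(1+O(\varepsilon))ECR^\star$. The implied constant is absolute, so rescaling $\varepsilon$ completes the proof. □

The dependence on $1/\varepsilon$ cannot be made polynomial unless P = NP. An approximation with $\varepsilon=1/Z_0$ would determine the maximum cut in Section 2.2.

### 3.6 Border of approximability

**Theorem 5** *Fix an integer $k\ge2$ and a nonempty set $\mathcal P$ of rationals in $(0,1]$. Consider single fault troubleshooting in which each action addresses at most $k$ faults and all nonzero success probabilities belong to $\mathcal P$. This task is NP-hard. If $\mathrm P\ne\mathrm{NP}$, it has a PTAS if and only if $k=2$ and $\mathcal P=\{1\}$.*

*Proof.* Theorems 1, 2 and 4 give everything except the absence of a PTAS for $k\ge3$ and $\mathcal P=\{1\}$. That case is a routine gap version of the reduction in [16], which we include for completeness.

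Petrank [12] proved that, for some $\gamma>0$, it is NP-hard to distinguish families of triples on $3m$ elements that contain $m$ disjoint triples from those that contain at most $(1-\gamma)m$. Make the elements equally probable faults and the triples perfect actions of cost 1. Set $c_{CS}=3m(m+1)$. In the first case, $ECR^\star\le(m+1)/2$.

In the second case, a sequence that leaves a fault unsolved costs at least $m+1$. In any other sequence, the actions that solve three new faults are disjoint, so at least $\gamma m$ faults remain after $m$ steps. Each step solves at most three faults, and therefore
$$ECR\ge\frac1{3m}\left(\sum_{t=0}^{m-1}(3m-3t)+\sum_{i\ge0}\max(\gamma m-3i,0)\right)\ge\frac{m+1}2+\frac{\gamma^2m}{18}.$$
The two cases differ by a factor of at least $1+\gamma^2/18$. □

## 4 Conclusions

The NP-completeness theorems of [16] hold already with two faults per action, as conjectured there, and even on disjoint cycles of length 18. Under the single fault assumption, perfect actions with at most two faults admit a PTAS. Allowing a third fault per action, or any fixed success probability strictly between 0 and 1, excludes a PTAS unless P = NP.

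The constants in the scheme are too large for practical use. We leave open whether a PTAS also exists for independent faults with perfect two-fault actions, and what the best approximation factor is for imperfect two-fault actions.
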